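\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\DeclareMathOperator{\Argmax}{Argmax}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\SL}{SL}

\begin{document}
\title{\textsc{A Limit Theorem for the Smallest Argmax on a Regular Grid}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit distribution of the local linear least squares estimator of an edge in a noisy image observed on a regular grid of $n$ pixels, in any dimension $d\ge2$. The edge is a fixed graph with a Lipschitz gradient and almost everywhere nonzero Gaussian curvature. The window is much wider than a pixel and has width $O(n^{-1/(d+1)})$. The observations are independent with four moments, and have continuous distributions if the grey levels are estimated. The distribution of the normalized error along the edge converges to that of the smallest maximizer of a jump process. This process is driven by a Haar distributed affine lattice, in place of the Poisson process that arises under a stochastic design. The rate is finer than a pixel and reaches $n^{-2/(d+1)}$, and the limit has tails of exact order $1/t$. Neither the curvature assumption nor the averaging along the edge can be dropped. We apply the results to a randomly placed change-plane, to the integrated error, and to bootstrap intervals of sub-pixel width whose coverage, averaged along the edge, is asymptotically exact.
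\end{abstract}

\tableofcontents

\section{Introduction}\label{s1}

When a regression function has a jump, the least squares criterion is a step function of the location of the jump, and it has a whole set of maximizers. If the covariates are random, those near the jump resemble a Poisson process and the criterion converges to a compound Poisson process. \citet{ss11a} showed that the smallest and the largest maximizers then converge too, provided that the process recording the locations of the steps converges along with the criterion. Related results are due to \citet{fe04} and \citet{lbm09}. The theory has since been extended to jumps across a hyperplane by \citet{yf21} and \citet{kang}.

In dimension two or more, much of the data in which one looks for a jump consists of images, whose design is a regular grid. The locations of the steps are then deterministic, and the theory above does not apply. The difference is substantial. With $n$ random design points, an edge with a Lipschitz gradient can be estimated at the minimax rate $n^{-2/(d+1)}$. On a grid the minimax rate is the pixel size $n^{-1/d}$, because a flat edge can lie anywhere between two layers of pixels \citep{kt93}. \citet{hr97,hr98} discovered that typical lines and curved edges in the plane can nevertheless be located much more precisely than a pixel. They showed that the error of a local linear estimator varies erratically with the arithmetic properties of the slope, and they bounded its $L_1$ norm to within a logarithmic factor of the optimal rate. Gaussian limits are available for difference kernel estimators \citep{beh19}. As far as we know, no limit distribution has been found for a least squares edge estimator at the sub-pixel scale.

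The goal of this paper is to find that distribution. Put $m=d-1\geq1$ and $n=N^d$. At each point $p=(x,y)$ of $N^{-1}\Z^d\cap[0,1]^d$, where $x\in\R^m$, we observe $Y_p$. The observations are independent and
\begin{equation}\label{model}
Y_p\sim F_1\ \text{ if } y\le g(x),\qquad Y_p\sim F_0\ \text{ if } y>g(x),
\end{equation}
where $F_1$ and $F_0$ have means $\alpha>\beta$. The parameter of interest is the edge $g$. To estimate $g(x)$ we fit a plane in a window of half-width $h=h_N$, by maximizing
\begin{equation}\label{crit}
M_{N,x}(a,b):=\sum_{p=(x',y'):\ |x'-x|\le h}(Y_p-\hat\tau_N)\,\ind{y'\le a+b\cdot(x'-x)}
\end{equation}
over $\Theta:=[a_1,a_2]\times[-\bar b,\bar b]^m$, where $0<a_1<a_2<1$ and $|\cdot|$ is the maximum norm. If $\hat\alpha_N>\hat\beta_N$ are estimates of the two grey levels and $\hat\tau_N=(\hat\alpha_N+\hat\beta_N)/2$, this is the least squares fit with those levels. One may use the averages over the strips $y\le a_1$ and $y\ge a_2$. Let $\hat g_N^-(x)$ and $\hat g_N^+(x)$ be the infimum and the supremum of $a$ over all maximizers. These are the first coordinates of the smallest and the largest argmax.

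Let $\delta:=1/(nh^m)$. Suppose that $g$ has a Lipschitz gradient with $\det\nabla^2g\neq0$ almost everywhere, that $Nh\to\infty$, and that $nh^{d+1}\to c\in[0,\infty)$. Then $\delta$ is of smaller order than a pixel, and it is of order $n^{-2/(d+1)}$ when $c>0$. Let $X$ be an interior location drawn from a density, independently of the image. Under the conditions on the noise stated in Section \ref{s3}, our main result (Theorem \ref{main}) gives
\[
\delta^{-1}\big(\hat g_N^-(X)-g(X),\ \hat g_N^+(X)-g(X)\big)\rightsquigarrow(Z^-,Z^+).
\]
The convergence also holds conditionally on the image, in probability, so it describes the histogram of the errors along the edge of a single image. Neither the edge nor the grid is randomized. The limit is obtained by the same fit for the edge $v\mapsto\frac c2\,v\cdot\nabla^2g(X)v$, with a design that is a \emph{random affine lattice} distributed according to Haar measure. Its law does not involve the slope of $g$. It has infinite mean, and so differs from the compound Poisson limit.

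As in \citet{ss11a}, the main task is to prove convergence of the locations of the steps, which here means convergence of the rescaled grid. Moving the window along the edge acts on this grid, in the limit, by a unipotent group of affine maps. The theorem of \citet{ra91} then leaves only one possible limit law. This use of Ratner's theorem on the space of affine lattices is due to \citet{em04}, who studied $\sqrt k$ modulo one, and it was developed in all dimensions by \citet{ms10}. \citet{sm25} applies Ratner's theory to parabolas that approximate a hypersurface, in order to find rational points near it. Our argument gives no rate for the convergence in distribution, and it does not cover wider windows or fits of higher degree.

Section \ref{s2} describes the space of affine lattices and the limit law. In Section \ref{s3} we prove a continuous mapping theorem for the set of maximizers, identify the limit of the grid, and deduce the main result. Section \ref{s4} shows that both curvature and averaging along the edge are needed. Section \ref{s4s} treats change-plane regression, the integrated error and confidence intervals.

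\section{The space of affine lattices}\label{s2}
\subsection{Definition and basic properties}

We write points of $\R^d$ as $(v,z)\in\R^m\times\R$ and put $W:=[-1,1]^m$. Let $G$ be the group of affine maps of $\R^d$ with determinant one.

\begin{defn}[Affine lattices]
The space of affine lattices is $\X:=\{T\Z^d:T\in G\}$, and the space of lattices is $\X_0:=\{T\Z^d:T\in\SL_d(\R)\}$. We have $\Lambda_k\to\Lambda$ if and only if $\Lambda_k=T_k\Lambda$ for some $T_k\in G$ converging to the identity. The linear part of $\Lambda\in\X$ is $\pi(\Lambda):=\Lambda-\Lambda\in\X_0$, and its dual is
\[
\Lambda^*:=\{\xi=(\xi',\xi^d)\in\R^m\times\R:\ \xi\cdot p\in\Z\text{ for all }p\in\pi(\Lambda)\}.
\]
\end{defn}

Both spaces are manifolds. The map $\pi$ is proper, so a sequence of random affine lattices is tight whenever its linear parts are. There is a unique $\SL_d(\R)$-invariant probability measure $\mu_0$ on $\X_0$, and duality preserves it. Drawing a lattice from $\mu_0$ and shifting it uniformly gives the $G$-invariant probability measure $\mu$ on $\X$, the \emph{Haar measure}. See \citet{ms10} for these facts. If $\Lambda\sim\mu$ and $E\subset\R^d$ is a Borel set, then
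\begin{equation}\label{siegel}
\E\,\#(\Lambda\cap E)=\vol(E),\qquad \E\,\#(\Lambda^*\cap E\setminus\{0\})=\vol(E).
\end{equation}
The first identity comes from the uniform shift, and the second is the formula of \citet{si45}.

We also use Khinchin's flatness theorem \citep[see][]{kl88}. It provides a constant $\phi=\phi(d)$ such that, whenever a convex body $P$ misses $\Lambda\in\X$, some $\xi\in\Lambda^*\setminus\{0\}$ satisfies $\max_{p\in P}\xi\cdot p-\min_{p\in P}\xi\cdot p\le\phi$. Put $\kappa:=8\phi$ and
\[
\C_t:=\{\Lambda\in\X:\ |\xi'|\le\kappa\text{ and }|\xi^d|\le\kappa/t\text{ for some }\xi\in\Lambda^*\setminus\{0\}\},\qquad
P_R:=[0,\tfrac14]^m\times[0,\tfrac R8].
\]

\begin{lemma}\label{count}
The following statements hold.
\begin{enumerate}[(i)]
\item The set $\C_t$ is closed and $\mu(\C_t)\le(2\kappa)^d/t$.
\item If $\Lambda\notin\C_t$ and $R\ge t$, then every translate of $P_R$ contains at most $2^d\vol(P_R)$ points of $\Lambda$, and every translate of $2P_R$ contains at least $\vol(P_R)$ of them.
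\item There is $c_0>0$ such that $\mu\{\Lambda:\Lambda\cap(W\times[-3t,3t])=\emptyset\}\ge c_0/t$ for all large $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The box in the definition of $\C_t$ is compact, so $\C_t$ is closed. The bound in (i) follows from \eqref{siegel}.

In (ii), the flatness theorem shows that every translate of $P_R$ meets $\Lambda$. Hence $P_R$ contains a measurable fundamental domain $E$ of $\pi(\Lambda)$, which has volume one. Fix $u\in\R^d$. The sets $p+E$ with $p\in\Lambda\cap(u+P_R)$ are disjoint subsets of $u+2P_R$, which gives the upper bound. The sets $p+E$, $p\in\Lambda$, that meet $u+P_R$ cover it, and each of them has $p\in u+P_R-P_R$. This gives the lower bound, because $P_R-P_R$ is a translate of $2P_R$.

For (iii), suppose that $\Lambda^*$ contains a nonzero $\xi$ with $|\xi'|\le1/(8m)$ and $|\xi^d|\le1/(24t)$. On $W\times[-3t,3t]$ the function $p\mapsto\xi\cdot p$ ranges over an interval of length at most $1/2$. Modulo one it is constant on $\Lambda$, and given $\pi(\Lambda)$ this constant is uniform. So the box is empty with conditional probability at least $1/2$. A diagonal matrix of determinant one maps the set of admissible $\xi$ onto a cube with side of order $t^{-1/d}$. Finally, the $\mu_0$-probability of having a nonzero vector of length at most $\epsilon$ is of exact order $\epsilon^d$ as $\epsilon\to0$ \citep[Section 7]{km99}.
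\end{proof}

\subsection{Convergence to the Haar measure}

For $L>0$ and $b\in\R^m$, consider the lattice and its dual
\begin{equation}\label{gamma}
\begin{aligned}
\Gamma_L(b)&:=\{(k/L,\ L^m(l-b\cdot k)):k\in\Z^m,\ l\in\Z\},\\
\Gamma_L(b)^*&\phantom{:}=\{(L(j+ib),\ i/L^m):j\in\Z^m,\ i\in\Z\}.
\end{aligned}
\end{equation}
The next lemma is the classical equidistribution of expanding horospheres; see Section 5 of \citet{ms10}. The symbol $\rightsquigarrow$ denotes weak convergence.

\begin{lemma}\label{horo}
If the random vector $b$ has a density, then $\Gamma_L(b)\rightsquigarrow\mu_0$ as $L\to\infty$.
\end{lemma}

This lemma will determine the linear part of the rescaled grid. Its position relative to the edge will be determined by the following one, whose proof follows the method of \citet{em04}.

\begin{lemma}\label{rigid}
Let $(u_t)_{t\in\R}$ be a one-parameter subgroup of $G$ with unipotent linear parts and no common fixed point in $\R^d$. If a probability measure $\nu$ on $\X$ is $(u_t)$-invariant and $\pi_*\nu=\mu_0$, then $\nu=\mu$.
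\end{lemma}
\begin{proof}
Suppose first that $u_t$ is the translation by $te$, where $e\ne0$. For $\mu_0$-almost every $\Gamma$, the conditional law of $\nu$ on the torus $\pi^{-1}(\Gamma)=\R^d/\Gamma$ is invariant under these translations. Its Fourier coefficient at $\xi\in\Gamma^*$ therefore vanishes unless $\xi\cdot e=0$. By \eqref{siegel}, almost surely only $\xi=0$ has this property. So the conditional laws are uniform and $\nu=\mu$.

Otherwise the linear parts form an unbounded subgroup of $\SL_d(\R)$, which acts ergodically on $(\X_0,\mu_0)$ \citep{mo66}. Almost every ergodic component of $\nu$ then projects to $\mu_0$, and we may assume that $\nu$ is ergodic. The maps $u_t$ are unipotent as matrices of order $d+1$. By Theorem 1 of \citet{ra91}, an ergodic invariant probability measure of a unipotent flow is carried by a single orbit of its stabilizer. Thus $\nu(H\Lambda)=1$ for some $\Lambda$, where $H:=\{T\in G:T_*\nu=\nu\}$ is a closed subgroup containing $(u_t)$.

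Let $\bar H$ be the group of linear parts of elements of $H$. It is $\sigma$-compact, and $\mu_0(\bar H\pi(\Lambda))=1$. The stabilizer of $\pi(\Lambda)$ is countable, so $\bar H$ has positive Haar measure in $\SL_d(\R)$. It is therefore an open subgroup, and hence the whole group. Consequently the Lie algebra $\mathfrak h$ of $H$, a subalgebra of $\mathfrak{sl}_d\ltimes\R^d$, projects onto $\mathfrak{sl}_d$. The subspace $\mathfrak h\cap\R^d$ is then $\mathfrak{sl}_d$-invariant, so it is $\{0\}$ or $\R^d$.

In the first case $\mathfrak h$ is the graph of a cocycle from $\mathfrak{sl}_d$ to $\R^d$. By Whitehead's lemma, $\mathfrak h=\{(M,-Mp_0):M\in\mathfrak{sl}_d\}$ for some $p_0\in\R^d$. Then every $u_t$ fixes $p_0$, contrary to the hypothesis. So $H$ contains all translations, and $\nu=\mu$.
\end{proof}

\subsection{The sargmax functional on weighted lattices}

Given $\Lambda\in\X$, write $\Lambda_W:=\Lambda\cap(W\times\R)$. For $\theta=(\theta^0,\theta')\in\R\times\R^m$ put
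\[
\ell_\theta(v):=\theta^0+\theta'\cdot v,\qquad H_\theta:=\{(v,z):z\le\ell_\theta(v)\},\qquad \|\theta\|:=\max_W|\ell_\theta|=\sum_{k=0}^m|\theta^k|.
\]
To real weights $(w_p)_{p\in\Lambda_W}$ we associate the criterion
\begin{equation}\label{psi}
\Psi(\theta):=\sum_{p\in\Lambda_W}w_p\big(\ind{p\in H_\theta}-\ind{p\in H_0}\big).
\end{equation}
Only points with $|z|\le\|\theta\|$ contribute, and $\Psi(0)=0$. The function $\Psi$ jumps across oblique hyperplanes, so it lies outside the Skorohod space used by \citet{ss11a}. We work with the whole set of its maximizers.

\begin{defn}[The argmax set]
For a closed set $S\subset\R^d$, let $\Argmax_S\Psi$ be the closure of the set of maximizers of $\Psi$ over $S$. We omit $S$ when $S=\R^d$. If this closure is empty or unbounded, we replace it by $\{0\}$.
\end{defn}

Compact sets are compared in the Hausdorff metric $d_H$. The sargmax and the largmax are the lexicographically smallest and largest points of the argmax set. Their first coordinates are continuous functions of that set.

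We now make the weights random. Let $q\in C(W)$, with supremum norm $\|q\|_W$, and let $F_1,F_0$ have means $\alpha>\beta$. By \emph{responses for} $(\Lambda,q,F_0,F_1)$ we mean independent variables $V_p$, $p=(v,z)\in\Lambda_W$, with law $F_1$ if $z\le q(v)$ and law $F_0$ otherwise. If $\Lambda$ and $q$ are random, this is understood conditionally on them. Let $\Psi^\sigma$ be the criterion with weights $V_p-\sigma$. For $0<\Delta\le(\alpha-\beta)/2$ put
\[
\rho:=\sup\{\|\theta\|:\ \Psi^\sigma(\theta)\ge0\text{ for some }\sigma\in[\beta+\Delta,\alpha-\Delta]\}.
\]

\begin{lemma}\label{tail}
Suppose that the fourth moments of $F_0$ and $F_1$ are at most $K$. There is $C=C(d,\Delta,K)$ such that, for every fixed $q$, every $t\ge1\vee\|q\|_W$ and every fixed $\Lambda\notin\C_t$,
\[
\PP(\rho>Ct)\le C/t^2.
\]
\end{lemma}
\begin{proof}
Let $D_\theta$ be the set of $(v,z)\in\Lambda_W$ for which $\ind{z\le\ell_\theta(v)}\ne\ind{z\le q(v)}$. Let $\Xi$ be the criterion with the centered weights $\epsilon_p:=V_p-\E V_p$. For every $\sigma\in[\beta+\Delta,\alpha-\Delta]$,
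\begin{equation}\label{drift}
\Psi^\sigma(\theta)\le-\Delta\,\#D_\theta+(\alpha-\beta)\,\#D_0+\Xi(\theta).
\end{equation}
By Lemma \ref{count}(ii), for $R\ge t$ the box $W\times[-2R,2R]$ contains at most $C_1R$ points of $\Lambda$, where $C_1:=2^{d+m+2}$. In particular $\#D_0\le C_1t$.

Let $R\ge8t$ and $R\le\|\theta\|\le2R$. There are a sign $s$ and a cube $Q$ of side $1/2$, in a corner of $W$, such that $s\ell_\theta\ge R/2$ on $Q$. Since $|q|\le R/8$, all points of $\Lambda$ in $Q\times s[3R/16,7R/16]$ belong to $D_\theta$. This box is a translate of $2P_R$, so $\#D_\theta\ge c_1R$ with $c_1:=4^{-m}/8$.

Choose $C\ge8$ with $(\alpha-\beta)C_1\le\Delta c_1C/2$. If $R\ge Ct$, then by \eqref{drift} the inequality $\Psi^\sigma(\theta)\ge0$ forces $\Xi(\theta)\ge\Delta c_1R/2$. Half-spaces form a VC class, so symmetrization and chaining \citep[Sections 2.2, 2.3 and 2.6]{vw96} give
\[
\E\sup_{\|\theta\|\le2R}|\Xi(\theta)|^4\le C_2\,\E\Big(\sum_{p\in\Lambda\cap(W\times[-2R,2R])}\epsilon_p^2\Big)^2\le16\,C_2K(C_1R)^2,
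\]
where $C_2$ depends only on $d$. By Markov's inequality, the shell $R\le\|\theta\|\le2R$ contributes probability $O(R^{-2})$. Sum over $R=2^jCt$, $j\ge0$, and enlarge $C$.
\end{proof}

We can now define the limit. For a symmetric matrix $B$ of order $m$, write $q_B(v):=\frac12v\cdot Bv$.

\begin{defn}[The limit law]\label{limit}
Let $F_0,F_1$ have finite fourth moments and let $\tau\in(\beta,\alpha)$. Draw $\Lambda\sim\mu$ and responses for $(\Lambda,q_B,F_0,F_1)$. We put
\[
A_B:=\Argmax\Psi^\tau,\qquad Z_B^-:=\min_{\theta\in A_B}\theta^0,\qquad Z_B^+:=\max_{\theta\in A_B}\theta^0.
\]
\end{defn}

From now on $\Delta:=\frac12\min\{\alpha-\tau,\tau-\beta\}$. By Lemmas \ref{count}(i) and \ref{tail}, $\PP(\rho>t)=O(1/t)$. Since $\Psi^\tau$ takes finitely many values on each ball, its maximizers almost surely form a nonempty bounded set.

\begin{lemma}\label{law}
Let $Z$ be $Z_B^-$, $Z_B^+$ or their average. Then $Z$ has a continuous distribution, and
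\[
0<\liminf_{t\to\infty}t\,\PP(|Z|>t)\le\limsup_{t\to\infty}t\,\PP(|Z|>t)<\infty.
\]
\end{lemma}
\begin{proof}
The upper bound holds because $|Z|\le\rho$. Realize the responses as $V_p=F_i^{-1}(\omega_p)$, where the $\omega_p$ are independent uniform variables and $i$ indicates the side of the graph of $q_B$ on which $p$ lies. Shift the lattice by $(0,s)$, carrying the $\omega_p$ along, and let $Z(s)$ be the resulting value of $Z$. By invariance of $\mu$, each $Z(s)$ has the law of $Z$.

The values of $s$ at which a point of $\Lambda_W$ crosses the graph form a locally finite set. Between them the weights do not change, so the set of maximizers moves with the lattice and $Z(s)-s$ is constant. Hence $\{s:Z(s)=z\}$ is almost surely countable, and $\PP(Z=z)=\int_0^1\PP(Z(s)=z)\,ds=0$.

If $t\ge\|q_B\|_W$ and $\Lambda$ misses $W\times[-3t,3t]$, there is no crossing for $|s|\le2t$. Then $|Z(s)|>t$ on at least half of the interval $[-2t,2t]$. Averaging over $s$ and using Lemma \ref{count}(iii), we get $\PP(|Z|>t)\ge c_0/(2t)$ for large $t$.
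\end{proof}

\noindent{\bf Remark:} Replace $\Lambda$ by a Poisson process of unit intensity. The proof of Lemma \ref{tail} uses the counts of a bounded number of boxes at each scale $R$, and the required bounds now fail with probability exponentially small in $R$. So in the Poisson model $\PP(|Z|>t)=O(t^{-2})$. The two limit laws are therefore different for every $F_0,F_1,\tau$ and $B$.

\section{A limit theorem for the sargmax functional on a regular grid}\label{s3}

We begin with a deterministic continuity theorem. A lattice has many coplanar points, so the jump hyperplanes of $\Psi$ are not in general position. An arbitrary small perturbation of the points could create new cells, on which the criterion might be larger. An affine perturbation cannot do so, because it induces a change of parameter that matches all the jumps at once.

\begin{thm}\label{det}
Let $\Lambda\in\X$ have no point in $\partial W\times\R$, and let $T_k\in G$ converge to the identity. Let $\Psi$ and $\Psi_k$ be the criteria for $\Lambda$ and $T_k\Lambda$ with weights $w$ and $w^k$, where $w^k_{T_kp}\to w_p$ for each $p\in\Lambda_W$. Suppose that, for some $t$, all these criteria are negative on $\{\|\theta\|>t\}$. Assume one of the following:
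\begin{enumerate}[(a)]
\item distinct finite subsets of $\Lambda_W$ have distinct total weights;
\item for each $p\in\Lambda_W$ we have $w^k_{T_kp}=w_p$ for all large $k$.
\end{enumerate}
Then $d_H(\Argmax\Psi_k,\Argmax\Psi)\to0$.
\end{thm}
\begin{proof}
Write $U_r:=\{\|\theta\|\le r\}$. For large $k$ and $\theta\in U_{t+1}$, the half-space $T_kH_\theta$ equals $H_{\Phi_k(\theta)}$, where $\Phi_k$ converges uniformly to the identity. The same is true for $T_k^{-1}$. Hence $U_t\subset\Phi_k(U_{t+1})\subset U_{t+2}$ for large $k$.

Let $F:=\Lambda\cap(W\times[-t-3,t+3])$. This is a finite subset of the interior of $W\times\R$. For large $k$, the set $T_kF$ lies in $W\times\R$ and contains all points of $T_k\Lambda$ in $W\times[-t-2,t+2]$. Write $w(E)$ for the total weight of a set $E$. Up to additive constants, we then have for $\theta\in U_{t+1}$
\[
\Psi(\theta)=w(F\cap H_\theta),\qquad\Psi_k(\Phi_k(\theta))=w^k\big(T_k(F\cap H_\theta)\big).
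\]
Under (a) or (b), for large $k$ the numbers $w^k(T_kE)$, $E\subset F$, are ordered in the same way as the numbers $w(E)$, ties included. The maximizers of $\Psi$ and $\Psi_k$ exist and lie in $U_t$. So $\Phi_k$ maps the maximizers of $\Psi$ onto those of $\Psi_k$, and the result follows.
\end{proof}

In the version for random lattices, tightness of the maximizers does not have to be assumed.

\begin{thm}\label{cmt}
Let $(q_N,\Lambda_N)\rightsquigarrow(q,\Lambda)$ in $C(W)\times\X$, where $\Lambda\sim\mu$ is independent of $q$. For $i=0,1$ let $F_{i,N}\rightsquigarrow F_i$ with bounded fourth moments. Build $\Psi_N^\sigma$ from responses for $(\Lambda_N,q_N,F_{0,N},F_{1,N})$, and $\Psi^\sigma$ from responses for $(\Lambda,q,F_0,F_1)$. Let $\tau_N\to\tau\in(\beta,\alpha)$ in probability, and let $S_N$ be random closed sets that contain any given ball with probability tending to one. Both may depend on the responses. Assume either that $F_0$ and $F_1$ are continuous, or that $F_{i,N}=F_i$ and $\tau_N=\tau$ for all $N$. Then
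\begin{enumerate}[(i)]
\item $(q_N,\Argmax_{S_N}\Psi_N^{\tau_N})\rightsquigarrow(q,\Argmax\Psi^\tau)$;
\item $d_H(\Argmax_{S_N}\Psi_N^{\tau_N},\Argmax_{S_N}\Psi_N^{\tau})\to0$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
Choose numbers $\eta_N\to0$ with $\PP(|\tau_N-\tau|>\eta_N)\to0$, taking $\eta_N=0$ under the second alternative. The means $\alpha_N,\beta_N$ of $F_{1,N},F_{0,N}$ converge to $\alpha,\beta$. So $[\tau-\eta_N,\tau+\eta_N]\subset[\beta_N+\Delta,\alpha_N-\Delta]$ for large $N$. Let $\rho_N$ be the radius in Lemma \ref{tail} for the $N$th criterion. That lemma, Lemma \ref{count}(i) and the portmanteau theorem give, for $t\ge1$,
\[
\limsup_{N\to\infty}\PP(\rho_N>Ct)\le(2\kappa)^d/t+\PP(\|q\|_W\ge t)+C/t^2.
\]
Thus $\rho_N=O_\PP(1)$, and likewise $\rho<\infty$ almost surely. In particular, with probability tending to one the constraint $S_N$ has no effect. Both assertions will follow if we construct versions of the criteria for which $q_N\to q$ and
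\begin{equation}\label{unif}
\sup_{|\sigma-\tau|\le\eta_N}d_H(\Argmax\Psi_N^\sigma,\Argmax\Psi^\tau)\to0\quad\text{in probability}.
\end{equation}

By Skorohod's representation we may assume that $(q_N,\Lambda_N)\to(q,\Lambda)$ almost surely. Write $\Lambda_N=T_N\Lambda$, with $T_N$ chosen measurably and converging to the identity. Attach independent uniform variables $\omega_p$ to the points of $\Lambda$. Generate the responses at $p$ and at $T_Np$ by applying the appropriate quantile functions to $\omega_p$.

By \eqref{siegel}, almost surely no point of $\Lambda$ lies in $\partial W\times\R$ or on the graph of $q$. So for each $p\in\Lambda_W$ and all large $N$, the point $T_Np$ is below the graph of $q_N$ exactly when $p$ is below that of $q$. Hence the response at $T_Np$ converges almost surely to the response at $p$. Condition (a) of Theorem \ref{det} holds almost surely under the first alternative, and condition (b) holds under the second.

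Fix $t$. Apply Theorem \ref{det}, with radius $t\vee\rho$, along those $N$ for which $\rho_N\le t$, and with arbitrary thresholds $\sigma_N\in[\tau-\eta_N,\tau+\eta_N]$. It shows that the supremum in \eqref{unif}, multiplied by $\ind{\rho_N\le t}$, tends to zero almost surely. Since $\rho_N=O_\PP(1)$, this proves \eqref{unif}.
\end{proof}

We return to the model \eqref{model} and list our assumptions.
\begin{enumerate}
\item[(A1)] The gradient of $g$ is Lipschitz, and $(g(x),\nabla g(x))$ is interior to $\Theta$ for every $x\in[0,1]^m$.
\item[(A2)] $\det\nabla^2g(x)\ne0$ for almost every $x$.
\item[(A3)] $L=L_N:=Nh\to\infty$ and $nh^{d+1}\to c\in[0,\infty)$.
\item[(A4)] $F_0$ and $F_1$ have finite fourth moments, and $\hat\tau_N\to\tau\in(\beta,\alpha)$ in probability. Either $F_0$ and $F_1$ are continuous, or $\hat\tau_N=\tau$.
\end{enumerate}
The second alternative in (A4) covers binary and noiseless images. Under (A1) the Hessian exists and is symmetric almost everywhere, and we put $B(x):=c\nabla^2g(x)$. Throughout, $X$ is independent of the image and has a density $f$ supported in a compact subset of $(0,1)^m$. Note that $h\to0$, $N\delta=L^{-m}$ and $h^2/\delta\to c$.

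Seen from the point of the edge above $x$, the grid and the edge are
\begin{align*}
\Lambda_N(x)&:=\left\{\left(\frac{x'-x}{h},\ \frac{y'-g(x)-\nabla g(x)\cdot(x'-x)}{\delta}\right):(x',y')\in N^{-1}\Z^d\right\},\\
q_{N,x}(v)&:=\frac{g(x+hv)-g(x)-h\nabla g(x)\cdot v}{\delta}.
\end{align*}
The set $\Lambda_N(x)$ is an affine lattice with linear part $\Gamma_L(\nabla g(x))$. The norms $\|q_{N,x}\|_W$ are bounded uniformly in $N$ and $x$. Wherever the Hessian exists, $q_{N,x}\to q_{B(x)}$ and $\nabla q_{N,x}\to\nabla q_{B(x)}$ locally uniformly.

\begin{thm}\label{grid}
Under (A1)--(A3), $(B(X),\Lambda_N(X))\rightsquigarrow(B(X),\Lambda)$, where $\Lambda\sim\mu$ is independent of $X$.
\end{thm}
\begin{proof}
By (A2) and the area formula, the preimage of a null set under $\nabla g$ is null. So $\nabla g(X)$ has a density. This remains true if $f$ is replaced by a density proportional to $\varphi(B(x))f(x)$, with $\varphi\ge0$ bounded and continuous. Lemma \ref{horo} therefore shows that $(B(X),\pi(\Lambda_N(X)))$ converges to the product of the law of $B(X)$ and $\mu_0$. In particular $(B(X),\Lambda_N(X))$ is tight. Let $(B,\Lambda)$ be a weak limit along a subsequence, and let $\nu_B$ be the conditional law of $\Lambda$ given $B$. We know that $\pi_*\nu_B=\mu_0$ almost surely.

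Fix $s\in\R^m$. Direct substitution gives $\Lambda_N(x+hs)=T_{N,x,s}\Lambda_N(x)$, where
\[
T_{N,x,s}(v,z):=\big(v-s,\ z-q_{N,x}(s)-\nabla q_{N,x}(s)\cdot(v-s)\big).
\]
For almost every $x$ this map converges to $u_s^{B(x)}$, where
\[
u_s^B(v,z):=\big(v-s,\ z-s\cdot Bv+\tfrac12s\cdot Bs\big).
\]
Translation is continuous in $L_1$. Hence $B(X+hs)\to B(X)$ in probability, and the total variation distance between the laws of $X+hs$ and $X$ tends to zero. By the first fact, $(B(X+hs),\Lambda_N(X+hs))$ converges along the subsequence to $(B,u_s^B\Lambda)$. By the second, it converges to $(B,\Lambda)$. These two pairs thus have the same law.

It follows that, almost surely, $\nu_B$ is invariant under $u_s^B$ for all rational $s$, and then for all $s$ by continuity. We have $u_s^Bu_{s'}^B=u_{s+s'}^B$, the linear parts are unipotent, and $u_s^B$ has no fixed point when $s\ne0$. Lemma \ref{rigid}, applied to $(u^B_{ts})_{t\in\R}$ for any $s\neq0$, gives $\nu_B=\mu$ almost surely.
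\end{proof}

Let $\hat A_N(x)$ be the closure of the set of maximizers of \eqref{crit} over $\Theta$, and normalize it as
\[
A_N(x):=\left\{\left(\frac{a-g(x)}{\delta},\ \frac{h(b-\nabla g(x))}{\delta}\right):(a,b)\in\hat A_N(x)\right\}.
\]
In the next theorem the lattice and the noise defining $A_{B(X)}$ are drawn independently of $X$.

\begin{thm}\label{main}
Under (A1)--(A4), $(B(X),A_N(X))\rightsquigarrow(B(X),A_{B(X)})$. In particular,
\[
nh^{d-1}\big(\hat g_N^-(X)-g(X),\ \hat g_N^+(X)-g(X)\big)\rightsquigarrow\big(Z^-_{B(X)},Z^+_{B(X)}\big).
\]
In both statements the conditional law given the image also converges weakly, in probability, to the same limit.
\end{thm}
\begin{proof}
Let $S_N(x)$ be the image of $\Theta$ under the normalization. It contains $0$. Since $\delta\to0$ and $h/\delta=L^d\to\infty$, it contains any given ball for large $N$, uniformly in $x$. For large $N$ and $x$ in the support of $f$, the window lies in $[0,1]^m$, and over the window every plane in $\Theta$ stays strictly between the heights $0$ and $1$. We may therefore add independent observations at the grid points above and below the image without affecting the maximization.

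The observations in the window are now responses for $(\Lambda_N(x),q_{N,x},F_0,F_1)$. If $\theta$ is the normalized value of $(a,b)$, then
\[
M_{N,x}(a,b)-M_{N,x}(g(x),\nabla g(x))=\Psi_N^{\hat\tau_N}(\theta).
\]
So $A_N(x)=\Argmax_{S_N(x)}\Psi_N^{\hat\tau_N}$. Since $q_{N,X}\to q_{B(X)}$ almost surely, Theorems \ref{grid} and \ref{cmt}(i) give the unconditional convergence.

Let $\varphi$ be bounded and Lipschitz, and consider $J_N:=\int\varphi(B(x),A_N(x))f(x)\,dx$. We have shown that $\E J_N\to\E\varphi(B(X),A_{B(X)})$. By Theorem \ref{cmt}(ii), replacing $\hat\tau_N$ with $\tau$ changes $J_N$ by a term that tends to zero in mean. After this replacement, $A_N(x)$ and $A_N(x')$ are independent whenever $|x-x'|>2h$. The variance of the integral is then at most
\[
\|\varphi\|_\infty^2\iint\ind{|x-x'|\le2h}\,f(x)f(x')\,dx\,dx',
\]
which tends to zero. Thus $J_N$ converges in probability. A countable family of such $\varphi$ determines weak convergence, and the last assertion follows.
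\end{proof}

\section{On the necessity of curvature and of averaging along the edge}\label{s4}

Theorem \ref{main} concerns a typical point of a curved edge. The following result shows what happens at a fixed point. It is a version, for the argmax set in any dimension, of the dependence on the slope found by \citet{hr97,hr98}. Write $\langle b\rangle$ for the distance from $b$ to $\Z^m$. A vector $b$ is \emph{badly approximable} if $\inf_{i\ge1}i^{1/m}\langle ib\rangle>0$. By Khinchin's theorem such vectors form a null set \citep[see][]{sc80}.

\begin{thm}\label{fixed}
Assume (A1), (A3), (A4) and $\sup_NL_{N+1}/L_N<\infty$, and fix $x\in(0,1)^m$. Then $\max\{\|\theta\|:\theta\in A_N(x)\}=O_\PP(1)$ if and only if $\nabla g(x)$ is badly approximable.
\end{thm}
\begin{proof}
Put $b=\nabla g(x)$ and use the description of the dual lattice in \eqref{gamma}. A nonzero dual vector with $i=0$ has $|\xi'|\ge L$. One with $i\ne0$ has $|\xi'|^m|\xi^d|\ge|i|\langle ib\rangle^m$. If $b$ is badly approximable, it follows that $\Lambda_N(x)\notin\C_t$ for all large $t$ and $N$. Lemma \ref{tail} then gives the bound.

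Suppose that $b$ is not badly approximable, and fix $t$. There is a sequence of integers $i\to\infty$ along which $i^{1/m}\langle ib\rangle\to0$. For each of them take the first $N$ with $L_N^m\ge8ti$. Then $L_N=O(i^{1/m})$. The corresponding dual vector has $0<|\xi^d|\le1/(8t)$ and $|\xi'|=L_N\langle ib\rangle\to0$. So for infinitely many $N$, the function $p\mapsto\xi\cdot p$ varies by less than one on $W\times[-t,t]$. All points of $\Lambda_N(x)$ in this box then lie on a single hyperplane, which is the graph of some $\ell_\vartheta$.

Take such an $N$, large enough that $S_N(x)$ contains the ball of radius $t$. Let $\theta$ be a maximizer with $\|\theta\|<t$. Move it along the ray $\theta+s(\theta-\vartheta)$, $s\ge0$, or along $\theta+(s,0)$ if $\theta=\vartheta$. The intersection of $H_\theta$ with the hyperplane does not change, so the criterion is constant until the ray leaves the ball. Hence $A_N(x)$ contains a point of norm at least $t$, whatever the observations. As $t$ is arbitrary, the sequence is not bounded in probability.
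\end{proof}

The extra condition on $L_N$ holds when $h$ is a multiple of a power of $N$. For such windows, under (A1)--(A4), the sets $A_N(x)$ have no limit law at almost every fixed $x$. So the averaging in Theorem \ref{main} cannot be removed.

Nor can (A2) be omitted. Let $g$ be affine, with a slope that is not badly approximable. The subsequence constructed above does not depend on $x$, and therefore $A_N(X)$ is not tight.

\section{Applications}\label{s4s}
\subsection{Change-plane regression on a grid}

\citet{hr97} obtained almost sure rates for recovering a line placed at random on a planar grid. We give the limit distribution in every dimension. Let $x_0$ be the center of $[0,1]^m$ and let $g(x)=a_0+b_0\cdot(x-x_0)$. We use the whole image, taking $x=x_0$ and $h=1/2$ in \eqref{crit}.

\begin{thm}
Suppose that every plane in $\Theta$ stays strictly between the heights $0$ and $1$ over $[0,1]^m$. Let $(a_0,b_0)$ have a density on $\Theta$, let \eqref{model} hold conditionally on $(a_0,b_0)$, and assume (A4). Then
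\[
\left\{2^{-m}n\left(a-a_0,\ \tfrac12(b-b_0)\right):(a,b)\in\hat A_N(x_0)\right\}\rightsquigarrow A_0,
\]
where $A_0$ is the set of Definition \ref{limit} with $B=0$.
\end{thm}
\begin{proof}
Here $\delta=2^m/n$, $L=N/2$ and $q_{N,x_0}=0$. The linear part of $\Lambda_N(x_0)$ is $\Gamma_L(b_0)$, which converges to $\mu_0$ by Lemma \ref{horo}. Replacing $a_0$ by $a_0+s\delta$ translates $\Lambda_N(x_0)$ by $(0,-s)$, and it changes the law of $(a_0,b_0)$ by $o(1)$ in total variation. So every weak limit is invariant under vertical translations, and it equals $\mu$ by Lemma \ref{rigid}. The point $(a_0,b_0)$ is almost surely interior to $\Theta$, and Theorem \ref{cmt} applies as in the proof of Theorem \ref{main}.
\end{proof}

The rate $n$ is the same as under a stochastic design \citep{yf21,kang}, but the limit law is different.

\subsection{The integrated error of the local linear estimator}

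The $L_1$ bounds of \citet{hr98} carry a logarithmic factor. The tail of the limit law shows that, for the present estimator with a fixed window width, some diverging factor is unavoidable. For powers below one there is no such loss, and the risk has an exact constant.

\begin{thm}
Assume (A1)--(A4). Suppose that $\nabla g(X)$ has a bounded density, and that $\PP(|\hat\tau_N-\tau|>\eta)=O(1/n)$ for each $\eta>0$. Let $\hat g_N$ be $\hat g_N^-$, $\hat g_N^+$ or their average, and let $Z_B$ be the corresponding limit. Then, for $0<r<1$,
\[
\delta^{-r}\,\E\int|\hat g_N-g|^rf\longrightarrow\int\E|Z_{B(x)}|^rf(x)\,dx\in(0,\infty).
\]
For $r=1$ the left side tends to infinity and is $O(\log L)$.
\end{thm}

The first extra assumption holds if $f$ is bounded, $g\in C^2$ and $\det\nabla^2g\ne0$ on the support of $f$. The second holds for the strip averages of Section \ref{s1}, by Chebyshev's inequality.

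\begin{proof}
Let $L>\kappa$. By \eqref{gamma}, $\Lambda_N(X)\in\C_t$ requires $\langle i\nabla g(X)\rangle\le\kappa/L$ for some integer $1\le i\le\kappa L^m/t$. Since $\nabla g(X)$ is bounded and has a bounded density, each $i$ contributes probability $O(L^{-m})$, uniformly in $i$. With Lemma \ref{tail}, this gives constants $C'$ and $t_0$ such that, for large $N$ and all $t\ge t_0$,
\[
\PP\big(|\hat g_N(X)-g(X)|>Ct\delta,\ |\hat\tau_N-\tau|\le\Delta\big)\le\frac{C'}{t}\,\ind{t\le\kappa L^m}+\frac{C'}{t^2}.
\]
The error never exceeds one. So for $r\le1$ the event $|\hat\tau_N-\tau|>\Delta$ contributes $O(1/(n\delta))=O(h^m)$ to the normalized risk. Integrating the last display gives the bound $O(\log L)$ for $r=1$, and uniform integrability for $r<1$. The limit for $r<1$ now follows from Theorem \ref{main}. The divergence for $r=1$ follows from Fatou's lemma, since $\E|Z_B|=\infty$ by Lemma \ref{law}.
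\end{proof}

\subsection{Confidence intervals narrower than a pixel}

For a stochastic design, \citet{ss11b} obtain valid intervals by redrawing the covariates from a smooth density, which reproduces the Poisson limit. Poisson quantiles are not valid on a grid. Take $c=0$, for instance. By the remark after Lemma \ref{law}, the Poisson quantiles of orders $\gamma/2$ and $1-\gamma/2$ are $O(\gamma^{-1/2})$. By Lemma \ref{law} and Theorem \ref{main}, for small $\gamma$ the resulting intervals miss a limiting fraction of the edge that is at least a constant times $\gamma^{1/2}$.

The remedy is to keep the grid and to redraw the position and the slope of the edge. Let $\hat F_1$ and $\hat F_0$ be the empirical distributions of the observations in the strips $y\le a_1$ and $y\ge a_2$. Let $\hat\tau_N$ be the average of their means, so that $\tau=(\alpha+\beta)/2$. With $k:=\sqrt h$ and the coordinate vectors $e_i$, estimate $B(x)$ by
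\[
\hat B_{ij}(x):=\frac{h^2}{\delta k^2}\Big(\hat g_N^-(x+ke_i+ke_j)-\hat g_N^-(x+ke_i)-\hat g_N^-(x+ke_j)+\hat g_N^-(x)\Big).
\]
A bootstrap replicate is generated as follows.
\begin{enumerate}[(1)]
\item Draw $(a^\star,b^\star)$ uniformly from $[0,1]\times[0,1]^m$, and put $\tilde\Lambda_N:=\Gamma_L(b^\star)+(0,L^ma^\star)$.
\item Draw responses for $(\tilde\Lambda_N,q_{\hat B(x)},\hat F_0,\hat F_1)$.
\item Maximize their criterion with threshold $\hat\tau_N$ over $\|\theta\|\le L^m$, and record the smallest value of $\theta^0$ in the argmax set.
\end{enumerate}
Let $\hat D_{N,x}$ be the distribution function of this value given the image, and let $\hat t_u(x)$ be its quantile of order $u$. For $\gamma\in(0,1)$ put
\[
I_N(x):=\big[\hat g_N^-(x)-\delta\,\hat t_{1-\gamma/2}(x),\ \hat g_N^-(x)-\delta\,\hat t_{\gamma/2}(x)\big].
\]

\begin{thm}
Assume (A1)--(A3), and let $F_0,F_1$ be continuous with finite fourth moments. Then
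\[
\int\ind{g(x)\in I_N(x)}\,f(x)\,dx\to1-\gamma\quad\text{in probability},
\]
and the length of $I_N(X)$ is $O_\PP(\delta)$. When $c>0$ this length is $O_\PP(n^{-2/(d+1)})$.
\end{thm}
\begin{proof}
By the law of large numbers, $\hat F_i$ and its first four moments converge in probability to $F_i$ and its moments. In particular (A4) holds. If $s_N\to0$, the law of $X+s_N$ approaches that of $X$ in total variation, so Theorem \ref{main} gives $(\hat g_N^--g)(X+s_N)=O_\PP(\delta)$. Replacing $\hat g_N^-$ by $g$ therefore changes $\hat B(X)$ by $O_\PP(h^2/k^2)=o_\PP(1)$. Taylor's formula now shows that $\hat B(X)\to B(X)$ in probability.

Since $(0,L^m)\in\Gamma_L(b^\star)$, the law of $\tilde\Lambda_N$ is invariant under vertical translations. Lemmas \ref{horo} and \ref{rigid} give $\tilde\Lambda_N\rightsquigarrow\mu$. Let $D_B$ be the distribution function of $Z_B^-$, which is continuous by Lemma \ref{law}. Every subsequence has a further subsequence along which all the above estimates converge almost surely. Along it we apply Theorem \ref{cmt} conditionally on the image and on $X$. With P\'olya's theorem, this yields
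\[
\epsilon_N:=\sup_t|\hat D_{N,X}(t)-D_{B(X)}(t)|\to0\quad\text{in probability}.
\]
In particular the two quantiles are $O_\PP(1)$, which proves the claim about the length.

Theorem \ref{cmt}, with $\Lambda_N=\Lambda$, also shows that the law of $Z_B^-$ is weakly continuous in $B$. Hence $(B,t)\mapsto D_B(t)$ is continuous. By Theorem \ref{main}, the conditional law given the image of
\[
U_N:=D_{B(X)}\big(\delta^{-1}(\hat g_N^-(X)-g(X))\big)
\]
converges in probability to the uniform law on $[0,1]$. The events $\{g(X)\in I_N(X)\}$ and $\{\gamma/2\le U_N\le1-\gamma/2\}$ can differ only if $U_N$ is within $\epsilon_N$ of $\gamma/2$ or of $1-\gamma/2$. The probability of this tends to zero, and the result follows.
\end{proof}

The theorem concerns the fraction of the edge that is covered. It makes no claim about coverage at a prescribed point.

\end{document}
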